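# Exact global rates for orthogonal series and kernel identification of Hammerstein systems

Claude

*Autonomous unpublished manuscript*

The odd, bounded non-linearity $m$ of a Hammerstein system is recovered from $n$ observations. The input is white, with an even density $f$ that need not be bounded away from zero. The white noise has a finite fourth moment and finite Fisher information. Both $f$ and $mf$ range over a sufficiently large periodic or Hermite Sobolev ball of integer order $q$, and the worst mean integrated square error, weighted by $f$, is studied. Its best possible order is shown to be $n^{-q/(q+1)}$ and $n^{-(2q-1)/(2q+3)}$, respectively. With the best non-random number of terms, the trigonometric series algorithm reaches exactly $n^{-1/2}$ for every $q$, and the Hermite algorithm exactly $n^{-1/2}\log n$ for every $q\ge3$. An algorithm that uses $d$ fixed linear statistics of the outputs at each point cannot beat $n^{-6d/(6d+1)}$. This last order is exact on a three-parameter family of systems.

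## 1. Introduction

Greblicki (1989) estimates the characteristic of a Hammerstein system by writing $m=g/f$, where $f$ is the input density, and expanding $g$ and $f$ in a trigonometric or Hermite series. When $f$ and $g$ have $q$ derivatives, he obtains the pointwise rate $n^{-(2q-1)/4q}$, which approaches the parametric rate as $q$ grows. His Theorems 2 and 4 concern the global error $E\int(\hat m-m)^2f$ and give no rate. We determine how fast this error can decrease under his smoothness hypotheses.

Such quotients have also been studied by Greblicki and Pawlak (1985, 2008) and Pawlak (1991). The integrated rates known to us rest on a lower bound for $f$. Comte and Marie (2021), for example, bound the error of a kernel quotient on the set where $f$ exceeds a threshold, at the cost of the inverse square of that threshold. Hengartner and Linton (1996), Gaïffas (2005) and Antoniadis *et al.* (2014) allow the density to have zeros, but impose smoothness on $m$ itself. Closest to our setting is Birgé (1986), who found the exponent $q/(q+1)$ for density estimation in squared Hellinger distance. The lower bound in our Theorem 1 uses his idea of perturbing a density where it is small.

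Under the assumptions of §2, we prove the following exact orders for the best worst-case error.

| Algorithms | Periodic class | Hermite class |
|---|---|---|
| Series of non-random length | $n^{-1/2}$ | $n^{-(2q-1)/(2q+3)}+n^{-1/2}\log n$ |
| One arbitrary non-random kernel | $n^{-q/(q+1)}+n^{-6/7}$ | $n^{-(2q-1)/(2q+3)}+n^{-6/7}$ |
| All | $n^{-q/(q+1)}$ | $n^{-(2q-1)/(2q+3)}$ |

Thus the trigonometric algorithm gains nothing from a second derivative, and the Hermite algorithm is optimal only for $q\le2$. No change of denominator or regularization of the quotient improves the first row. No change of orthogonal system or linear summation method improves the second. We also show that $d$ kernels, combined in any way, meet a barrier at $n^{-6d/(6d+1)}$.

## 2. The identified system

After shifting the output index and normalizing the leading coefficient of the impulse response, the system is

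$$Y_i=m(U_i)+\sum_{l\ge1}\gamma_l\,m(U_{i-l})+Z_i,\qquad \kappa=\sum_{l\ge1}|\gamma_l|<\infty. \tag{1}$$

We observe $(U_i,Y_i)$ for $1\le i\le n$. The inputs are independent with an even density $f$. The characteristic is odd, $|m|\le1$, and $g=mf$.

The $Z_i$ are independent, identically distributed and independent of the inputs. They have zero mean, a finite fourth moment, and a density with finite Fisher information $I$ for location. Gaussian noise qualifies, and so do suitably smooth bounded noises. The lower bounds hold for every such noise and every linear part, even when both are known.

For an integer $q\ge1$, we use one of two norms.

- In the periodic case, the inputs lie in $[-\pi,\pi]$, and $\|\phi\|_{(q)}=\|\phi\|_2+\|\phi^{(q)}\|_2$ is the Sobolev norm on the circle.
- In the Hermite case, $\|\phi\|_{(q)}^2=\sum_k(k+1)^q(\int\phi h_k)^2$, where $h_k$ are the Hermite functions. This norm is equivalent to $\|(u-d/du)^q\phi\|_2$, which Greblicki uses, and to $\sum_{i+j\le q}\|u^i\phi^{(j)}\|_2$.

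The classes $\mathcal T_q$ and $\mathcal H_q$, respectively, consist of all pairs $(f,m)$ as above with $\|f\|_{(q)},\|g\|_{(q)}\le L$. The radius $L$ is fixed and exceeds a constant depending on $q$, so that the classes contain the examples below. For a class $\mathcal C$, put

$$r(u;f,m)=E(\hat m(u)-m(u))^2,\qquad R_n(\hat m,\mathcal C)=\sup_{\mathcal C}\int r(u;f,m)f(u)\,du .$$

Write $\varepsilon_n=n^{-q/(q+1)}$ for $\mathcal T_q$ and $\varepsilon_n=n^{-(2q-1)/(2q+3)}$ for $\mathcal H_q$. The signs $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$ and hide constants depending only on $q,L,d,\kappa$ and the noise.

Let $S_1=[-2,2]$ and $S_T=\{T<|u|\le2T\}$ for $T=2,4,8,\dots$. Let $S_T^*$ be the set of points within $T/2$ of $S_T$. In $\mathcal H_q$, the Cauchy–Schwarz inequality gives

$$\int_{S_T^*}(|f^{(j)}|+|g^{(j)}|)\lesssim T^{j-q+1/2}\quad(0\le j\le q),\qquad \int_{|u|>T}f\lesssim T^{1/2-q}. \tag{2}$$

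The examples use three fixed smooth functions:

- an even density $f_0$ supported in $[-1/4,1/4]$;
- an even cut-off $0\le\chi\le1$, equal to one on $[-5/4,5/4]$ and supported in $[-3/2,3/2]$;
- a non-zero function $0\le\psi\le1$ supported in $[0,1]$.

An *odd bump of width $b$* is a function $\psi((u-x)/b)-\psi((-u-x)/b)$ with $x\ge1$.

## 3. The algorithms and their errors

For a kernel $k$, define

$$\hat g(u)=\frac1{2n}\sum_{i=1}^nY_i[k(u,U_i)-k(u,-U_i)],\qquad \hat f(u)=\frac1{2n}\sum_{i=1}^n[k(u,U_i)+k(u,-U_i)]. \tag{3}$$

Their means are $\int k(u,v)g(v)\,dv$ and $\int k(u,v)f(v)\,dv$. An odd function of $U_i$ has zero mean, so the centred summands are martingale differences. Hence

$$\operatorname{var}\hat g(u)+\operatorname{var}\hat f(u)\lesssim\frac1n\int k^2(u,v)f(v)\,dv. \tag{4}$$

The *clipped quotient* $\hat m$ is $\hat g/\hat f$ truncated to $[-1,1]$ if $\hat f>0$, and zero otherwise. It satisfies

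$$|\hat m-m|f\le|\hat g-g|+3|\hat f-f|.$$

For $\hat f>0$, this follows from $|\hat m-m|\hat f\le|\hat g-m\hat f|$ and $|\hat m-m|\le2$. Otherwise it follows from $f\le|\hat f-f|$.

Suppose that $|\hat g-g|+|\hat f-f|\le B+\xi$ at $u$, where $B$ is non-random and $E\xi^2\lesssim V$. Treating the events $\xi\le B$ and $\xi>B$ separately, we obtain

$$fr\lesssim B+\Psi(V),\qquad \Psi(V)=\min(f,V/f), \tag{5}$$

with $\Psi=0$ where $f=0$. The function $\Psi$ is non-decreasing and subadditive, and $\Psi(V)\le\sqrt V$.

A *$d$-kernel algorithm* is any rule

$$\hat m(u)=\Phi\Big(u,\ \sum_{i=1}^nK_1(u,U_i)Y_i,\ \dots,\ \sum_{i=1}^nK_d(u,U_i)Y_i,\ U_1,\dots,U_n\Big), \tag{6}$$

where $\Phi,K_1,\dots,K_d$ are arbitrary Borel functions that may depend on $n$. Kernel, wavelet and orthogonal series quotients with non-random tuning have $d=1$. A local polynomial of degree $d-1$ with a non-random bandwidth is a $d$-kernel algorithm.

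Let $\Pi_N(u,v)$ be the kernel of the $N$th partial sum. Put $\lambda=N+1/2$ in the trigonometric case and $\lambda=\sqrt{2N+1}$ in the Hermite case. A *series algorithm* is a one-kernel algorithm whose statistic is $\hat g(u)$ with $k=\Pi_N$, where $N=N(n)$ is non-random, $N\to\infty$ and $\lambda/n\to0$. These are Greblicki's restrictions on $N$. The definition includes his estimates, clipped or not.

Our lower bounds use the following form of Le Cam's two-point argument. Let $\Delta$ be odd with $|\Delta|\le1$. Replacing $m$ by $m+\theta\Delta$ adds $\theta\tilde\Delta$ to the output vector, where

$$\tilde\Delta_i=\Delta(U_i)+\sum_l\gamma_l\Delta(U_{i-l}).$$

Let $x\in\mathbb R^n$ depend only on the inputs, past inputs included. Suppose that adding $\theta x$ to the noise has the same effect on $\hat m(u)$ as adding $\theta\tilde\Delta$. Suppose also that $P\{|x|\le C\}\ge1/2$.

Given the inputs, the total variation distance between the noise vector and its translate by $\theta x$ is at most $\theta|x|\sqrt I/2$. Take $\theta=\min(1,1/(C\sqrt I))$. This distance is then at most $1/2$ with probability at least $1/2$. Since $(y-a)^2+(y-a')^2\ge(a-a')^2/2$, it follows that

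$$r(u;f,m)+r(u;f,m+\theta\Delta)\ge\theta^2\Delta^2(u)/8. \tag{7}$$

The choice $x=\tilde\Delta$ shows that (7) holds for every algorithm, with $\theta\gtrsim1$, whenever $n\int\Delta^2f\lesssim1$. Lemma A.1 in the Appendix gives a condition adapted to (6).

## 4. The best possible rate

We begin with the lower bound. In the periodic case take $T=2$ and $b=n^{-1/(q+1)}$. In the Hermite case take $T=n^{2/(2q+3)}$ and $b=1/T$. Put

$$\delta=\frac1{nb},\qquad \rho(u)=\delta\chi(u/T),\qquad f=\Big(1-\int\rho\Big)f_0+\rho .$$

Place a number of order $T/b$ of odd bumps $\Delta_j$ of width $b$, with disjoint supports, in $\{1\le|u|\le T\}$. Consider $m=\theta\sum\sigma_j\Delta_j$ with $\sigma_j\in\{0,1\}$. These systems belong to the class, because $\delta b^{-q}=1$ in the first case and $\delta T^{q+1/2}=1$ in the second.

Since $n\int\Delta_j^2f\lesssim1$, inequality (7) applies to each change of one $\sigma_j$. Averaging over $\sigma$, as in Assouad's lemma, gives $R_n\gtrsim\delta T\asymp\varepsilon_n$ for every algorithm.

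For the upper bound, we choose a bandwidth locally from the inputs. Let $\omega$ be bounded and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Use (3) with $k(u,v)=t^{-1}\omega((v-u)/t)$, periodized if necessary. Let $B_t$ be the sum of the two absolute biases, and $\xi_t$ the sum of the two absolute centred errors. Set

$$M_t=\#\{i:\big||U_i|-|u|\big|\le t\},\qquad \hat V_t=\frac{M_t+1}{(nt)^2}.$$

Given bandwidths $t_1>t_2>\cdots$, select an index $\hat\imath$ minimizing $i^2\hat V_{t_i}$, and return the corresponding clipped quotient.

The count $M_t$ is binomial, so $\|\hat V_t\|_4\lesssim E\hat V_t$ and $\|1/\hat V_t\|_4\lesssim1/E\hat V_t$. Burkholder's inequality and $EZ_i^4<\infty$ give $\|\xi_t\|_4^2\lesssim E\hat V_t$. For every $i$,

$$\xi_{t_{\hat\imath}}^2\le i^2\hat V_{t_i}\sum_l\frac{\xi_{t_l}^2}{l^2\hat V_{t_l}}.$$

Apply Hölder's inequality with exponents $4,2,4$, and then (5). This yields

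$$fr\lesssim\sum_iB_{t_i}+\min_i\Psi(i^2V_{t_i}),\qquad V_t=\frac{F_t}{nt}+\frac1{(nt)^2},\qquad F_t(u)=\frac1{2t}\int_{u-t}^{u+t}f. \tag{8}$$

Suppose for the moment that $f\ge0$ and $g$ have period $\ell$, and that

$$b^s\int_0^\ell(|f^{(s)}|+|g^{(s)}|)\lesssim\ell\delta,\qquad \delta=\frac1{nb}. \tag{9}$$

We claim that the right side of (8) has integral $O(\ell\delta)$ over a period in two cases:

(i) $t_i=2^{1-i}b$ for all $i\ge1$;

(ii) $b$ is the only bandwidth and $s\le6$.

Taylor's formula gives $\int\sum_iB_{t_i}\lesssim\ell\delta$, and

$$F_{t_i}\le f+\sum_{j=1}^{s-1}t_i^j|f^{(j)}|+G,\qquad \int G\lesssim\ell\delta, \tag{10}$$

where $G$ is the sum of the absolute remainders over all $i$. On $\{f>0\}$, define

$$\phi_j=b^j|f^{(j)}|/\delta,\qquad z_j=(b^j|f^{(j)}|/f)^{1/j}.$$

In case (i), let $z=\max(1,z_1,\dots,z_{s-1})$ and choose $t_i\in(b/2z,b/z]$. Then $F_{t_i}\le sf+G$, whence

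$$\Psi(i^2V_{t_i})\lesssim G+\frac{i^2}{nt_i}\lesssim G+\delta z^{1+1/s}.$$

If $z=z_j$, we also have $\Psi\le f\le\delta\phi_j$. Therefore

$$\Psi(i^2V_{t_i})\lesssim G+\delta+\delta\sum_j\min(z_j^{1+1/s},\phi_j),$$

and Lemma A.3 proves the claim.

In case (ii), subadditivity gives

$$\Psi(V_b)\lesssim G+\delta+\delta\sum_j\min(z_j^j,\phi_j^{1/2}).$$

For $j\ge2$, Lemma A.3 applies if $(s-j)(j-1)\le2j$. At $s=6$ this reads $(j-2)(j-3)\ge0$, so it holds for all $s\le6$. For $j=1$, first use $z_1\le1+z_1^{5/4}$. The claim follows.

Now let $s\le q$. In $\mathcal T_q$, take $b=n^{-1/(s+1)}$. The error is $O(n^{-s/(s+1)})$.

In $\mathcal H_q$, use on each $S_T$ with $T\le n^{2/(2q+3)}$ the value

$$b_T=(T^{q-s+1/2}/n)^{1/(s+1)}.$$

Then $b_T\le1/T$, and $b_T\le T/4$ for large $n$. Elsewhere put $\hat m=0$, which costs $O(\varepsilon_n)$ by (2).

Multiply $f$ and $g$ by a smooth cut-off at scale $T$, supported in $S_T^*$ and equal to one within $T/4$ of $S_T$. Extend the products with period $8T$. This leaves the right side of (8) unchanged on $S_T$, and (2) implies (9). The contribution of $S_T$ is thus at most a constant times

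$$\frac{T}{nb_T}=n^{-s/(s+1)}T^{(2s-q+1/2)/(s+1)}.$$

The exponent of $T$ is non-zero, so the sum over dyadic $T$ is governed by its end terms. For both classes, and in both cases (i) and (ii), we conclude that

$$R_n\lesssim\varepsilon_n+n^{-s/(s+1)}. \tag{11}$$

Case (i) with $s=q$ completes the proof of the first theorem.

**Theorem 1**

Let $\mathcal C$ be $\mathcal T_q$ or $\mathcal H_q$. Under the assumptions of §2,

$$\inf_{\hat m}R_n(\hat m,\mathcal C)\asymp\varepsilon_n,$$

where the infimum is over all algorithms.

## 5. The trigonometric series algorithm

The square of the Dirichlet kernel is a multiple of the Fejér kernel. Consequently,

$$2\pi\int\Pi_N^2(u,v)f(v)\,dv=(2N+1)f(u)-H(u),$$

where $H$ is obtained by multiplying the $k$th Fourier coefficient of $f$ by $\min(|k|,2N+1)$. In particular, $\|H\|_2\le\|f'\|_2$. The integrated bias is $O(N^{-q})$. By (4) and (5), the clipped quotient satisfies

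$$R_n(\hat m,\mathcal T_q)\lesssim N^{-q}+N/n+n^{-1/2}. \tag{12}$$

The last term comes from noise that the tails of the kernel carry into regions where inputs are rare. We now show that it cannot be removed. The construction serves both series.

Let $T\ge2$ and $2T\le N^{1/8}$, with $T=2$ in the periodic case. For a constant $C_0\ge1$ to be chosen, put

$$\rho(v)=\chi(v/T)\left[\frac1{\sqrt{n(1+v^2)}}+\frac{C_0\lambda}n\right],\qquad f=\Big(1-\int\rho\Big)f_0+\rho. \tag{13}$$

Fix a smooth odd $\Delta$ with $|\Delta|\le1$, equal to zero on $[0,1/4]$ and to one on $[1,\infty)$. Then $\Delta f=\Delta\rho$ and, for each fixed $j$,

$$\|\rho\|_{(j)}+\|\Delta\rho\|_{(j)}\lesssim T^{j+1/2}\rho(0).$$

Assume that $T^{q+1/2}\rho(0)\to0$. The systems $(f,0)$ and $(f,\theta\Delta)$ then belong to the class.

Fix $u\in[1,T]$ with $\cos^2\lambda u\ge1/2$. The statistic of the algorithm has the weight

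$$K(v)=\tfrac12[\Pi_N(u,v)-\Pi_N(u,-v)].$$

By Theorem A.1, $\sup|K|\lesssim\lambda$, and $|K|\gtrsim\lambda$ on $[u+1/\lambda,u+2/\lambda]$. With $p$ as in that theorem and $p_\pm=p(u\pm v)$, we have for $|v|\le1/4$

$$2K(v)=(p_--p_+)\sin\lambda u\cos\lambda v-(p_-+p_+)\cos\lambda u\sin\lambda v+o(1/u).$$

Multiply by $f_0(v)\sin\lambda v$ and integrate. Integration by parts in the oscillating terms gives, uniformly in $u$,

$$\int K(v)\sin(\lambda v)f_0(v)\,dv=-\tfrac14\cos\lambda u\int(p_-+p_+)f_0+o(1/u).$$

Hence $\int K^2f_0\gtrsim u^{-2}$. Adding the contribution from the neighbourhood of $u$, we find

$$n\int K^2f\ge c\,(C_0\lambda^2+n/u^2), \tag{14}$$

where $c>0$ does not depend on $C_0$. Choose $C_0$ so that the right side is at least $32\sup K^2$.

Since $\Delta\rho$ is odd, $\int K\Delta f$ is its $N$th partial sum at $u$. The basis functions are uniformly bounded, so this sum differs from $\rho(u)$ by at most a constant times

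$$N^{-1/2}\|\Delta\rho\|_{(2)}\lesssim N^{-1/2}T^{7/2}\rho(u)\lesssim\rho(u).$$

Here we used $\rho(0)\le2T\rho(u)$. In view of (14),

$$n\Big|\int K\Delta f\Big|\lesssim\frac{\sqrt n}u+\lambda\lesssim\Big(n\int K^2f\Big)^{1/2}.$$

Lemma A.1 and Remark A.1 now give (7) with $\theta\gtrsim1$. Integrating against $\rho$ over the admissible $u$, we obtain for every series algorithm

$$R_n\gtrsim n^{-1/2}\log T+\lambda/n. \tag{15}$$

Taking $T=2$ and recalling (12) proves the next result.

**Theorem 2**

Under the assumptions of §2, every trigonometric series algorithm satisfies

$$R_n(\hat m,\mathcal T_q)\gtrsim n^{-1/2},$$

whatever $q\ge1$ is. The clipped quotient with $N\asymp n^{1/(2q)}$ attains this order.

The two characteristics that the algorithm confuses are smooth and do not depend on $n$. Only the input density changes with $n$.

## 6. The Hermite series algorithm

We first bound the error of the clipped quotient. Let $\phi$ be the remainder of the expansion of $f$ or $g$ after the term of index $N$. Splitting the line at $|u|=\sqrt N$ gives

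$$\|\phi\|_1\lesssim N^{1/4}\|\phi\|_2+N^{-1/4}\|u\phi\|_2\lesssim N^{1/4-q/2}.$$

By (2), the region outside the sets $S_T$ with $T\le\sqrt N/4$ contributes at most the same order to the error.

For the variance, write

$$\int\Pi_N^2(u,v)f(v)\,dv\le\Pi_N(u,u)f(u)+H(u),\qquad H(u)=\int\Pi_N^2(u,v)(f(v)-f(u))_+\,dv.$$

Since $\int\Pi_N(u,u)\,du=N+1$, the first term contributes $O(N/n)$ to the integral of (5).

To integrate $H$ over $S_T$, put $t=v-u$. Theorem A.1 gives $\Pi_N^2\lesssim\min(N,t^{-2})$ for $|v|\le\sqrt N$, and $\Pi_N^2\lesssim1$ for $|v|>\sqrt N$. We use (2) on four ranges.

- For $|t|\le1/(2T)$, we have $\int_{S_T}|f(u+t)-f(u)|\,du\lesssim|t|T^{3/2-q}$. This range contributes $O(T^{3/2-q}\log(\sqrt N/T))$.
- The range $1/(2T)<|t|\le T/2$ contributes $O(T\int_{S_T^*}f)=O(T^{3/2-q})$.
- The range $|t|>T/2$, $|v|\le\sqrt N$ contributes $O(1/T)$.
- The range $|v|>\sqrt N$ contributes $O(T^{3/2-q})$.

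By the Cauchy–Schwarz inequality,

$$\sum_T\int_{S_T}\sqrt H\lesssim\sum_T\Big[T^{5/4-q/2}\log^{1/2}(\sqrt N/T)+1\Big]\lesssim N^{5/8-q/4}+\log N.$$

The quantity $n^{-1/2}N^{5/8-q/4}$ is the geometric mean of $N^{1/4-q/2}$ and $N/n$. Thus (5) gives

$$R_n(\hat m,\mathcal H_q)\lesssim N^{1/4-q/2}+N/n+n^{-1/2}\log N. \tag{16}$$

We next show that every Hermite series algorithm has $R_n\gtrsim n^{-1/2}\log n$. There are three cases.

If $\lambda\ge n^{2/3}$, use (15) with $T=2$.

If $\lambda<n^{2/3}$ and $N\ge n^{1/(6q+3)}$, use (15) with $2T=n^{1/(48q+24)}$. This is allowed because $2T\le N^{1/8}$, $\rho(0)\lesssim n^{-1/3}$ and $T^{q+1/2}\le n^{1/48}$.

If $N<n^{1/(6q+3)}$, take $f$ proportional to $\chi(v/2)$. Place $N+2$ disjoint odd bumps $\Delta_j$ of width $1/(N+2)$ in $\{1\le|v|\le2\}$. Choose $\sigma_j$ with $\max|\sigma_j|=1$ so that $\Delta=N^{-q}\sum\sigma_j\Delta_j$ is orthogonal to $h_0,\dots,h_N$. The systems $(f,\theta\Delta)$, $0\le\theta\le1$, belong to $\mathcal H_q$. For $u\in[1,2]$,

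$$\int K\Delta f=0,\qquad n\int K^2f\gtrsim n\lambda,\qquad \sup K^2=o(n\lambda).$$

Lemma A.1 and Remark A.1 give $R_n\gtrsim\int\Delta^2\gtrsim N^{-2q-1}\ge n^{-1/3}$.

Together with (16) and Theorem 1, this proves the following.

**Theorem 3**

Under the assumptions of §2, every Hermite series algorithm satisfies

$$R_n(\hat m,\mathcal H_q)\gtrsim\begin{cases}n^{-1/5},&q=1,\\ n^{-3/7},&q=2,\\ n^{-1/2}\log n,&q\ge3.\end{cases}$$

The clipped quotient with $N\asymp n^{4/(2q+3)}$ attains these orders.

## 7. Algorithms with arbitrary kernels

Better localized kernels remove the obstacle found in §5, but a second obstacle remains. Let $\mathcal P$ be the family of systems on $[-\pi,\pi]$ with

$$f_{a,w}(v)=c_{a,w}\big[w^2+(\cos v-\cos a)^2\big],\qquad g(v)=\tau e(v),\qquad e(v)=\sin v. \tag{17}$$

Here $1\le a\le2$, $0<w\le1$, $c_{a,w}$ normalizes the density, and $\tau$ is any number for which $|g|\le f_{a,w}$. This family lies in every $\mathcal T_q$.

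The lower bound uses only three properties: $|e|\le1$; $e\gtrsim1$ on $[1,2]$; and $f_{a,w}(v)\asymp w^2+(|v|-a)^2$ on the support of $e$. They persist if we multiply $e$ by $\chi(5v/8)$, multiply $f_{a,w}$ by $\chi(v/2)$, and renormalize. The lower bound will therefore hold in $\mathcal H_q$ as well.

Consider a $d$-kernel algorithm, and put

$$Q=n^{1/(6d+1)},\qquad w_j=Q^{-2j}\quad(0\le j\le d).$$

Note that $w_d^3=Q/n$. Fix $u\in[1,2]$ and any $a_0,\dots,a_d\in[1,2]$ with $|a_j-u|\le w_j$. Define

$$f_j=f_{a_j,w_j},\qquad \Delta_j=c_0(Qw_j/n)^{1/2}e/f_j,$$

with $\Delta_j=0$ where $e=0$. For a small constant $c_0$, we have $|\Delta_j|\le1$ and $\Delta_j^2(u)\gtrsim Q/(nw_j^3)$. We shall show that (7) holds for at least one of these $d+1$ pairs.

Let $\mathcal K$ be the span of $K_1(u,\cdot),\dots,K_d(u,\cdot)$. Let $\Gamma_j$ be the set that Lemma A.2 provides for $f_j$, and let $\Gamma=\bigcup_j\Gamma_j$. The part of $\Gamma$ in the support of $e$ has Lebesgue measure $O(1/(nw_d^2))=O(w_d/Q)$. The sets

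$$W_j=\{v:\ w_j/Q<\big||v|-u\big|\le w_jQ\}\setminus\Gamma$$

are disjoint. Since $f_j(v)\asymp w_j^2+(|v|-u)^2$ on the support of $e$,

$$n\int_{W_j^c}\Delta_j^2f_j\lesssim Qw_j\Big(\frac{w_j/Q}{w_j^2}+\frac1{w_jQ}\Big)=2. \tag{18}$$

Let $C_1^2$ be a bound for the left side, and write $\|K\|_j^2=n\int_{\Gamma_j^c}K^2f_j$. Suppose that for each $j$ there is a function $J_j\in\mathcal K$ with

$$n\Big|\int_{\Gamma_j^c}J_j\Delta_jf_j\Big|>2C_1\|J_j\|_j.$$

By (18) and the Cauchy–Schwarz inequality,

$$n\int_{\Gamma_j^c\setminus W_j}|J_j\Delta_jf_j|\le C_1\|J_j\|_j.$$

As $\Delta_jf_j$ is a multiple of $e$, it follows that

$$\Big|\int_{W_j}J_je\Big|>\int_{\Gamma_j^c\setminus W_j}|J_je|\ge\sum_{l\ne j}\Big|\int_{W_l}J_je\Big|.$$

The matrix $(\int_{W_l}J_je)_{j,l}$ is thus strictly diagonally dominant. Hence $J_0,\dots,J_d$ are linearly independent, which contradicts $\dim\mathcal K\le d$.

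For some $j$, therefore, Lemma A.1 applies with $D=\max(256d^2,4C_1^2)$. Let $r_j(a_j,u)$ denote the left side of (7) for $f=f_j$, $m=0$ and $\Delta=\Delta_j$. We have shown that

$$\sum_{j=0}^dw_j^3\,r_j(a_j,u)\gtrsim Q/n.$$

Average over each $a_j$, whose range has length at least $w_j$, and integrate over $u$. Since $f_{a,w}\gtrsim w^2$ on $[1,2]$,

$$\frac Qn\lesssim\sum_j\int_1^2\!\!\int_1^2w_j^2\,r_j(a,u)\,du\,da\lesssim R_n.$$

To attain this order on $\mathcal P$, use the algorithm of §4 with $s=6d$ and the bandwidths $t_i=Q^{1-2i}$, $1\le i\le d$. The selection uses only the inputs, so this is a $d$-kernel algorithm. Its bias term is $O(Q^{-6d})=O(Q/n)$.

Put $y=w+\big||u|-a\big|$. Then $f\asymp y^2$ and $F_t\lesssim y^2+t^2$, so

$$\Psi(V_t)\lesssim\min\Big\{y^2,\ \frac1n\Big(\frac1t+\frac t{y^2}\Big)\Big\}.$$

The region $y\le Q^{-2d}$ contributes $O(Q^{-6d})$ to the integral of (8). On $t_i/Q\le y\le t_iQ$ use $t_i$, and on $y>1$ use $t_1$. Each of these regions contributes $O(Q/n)$. We have proved the following.

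**Theorem 4**

Fix $d\ge1$. Under the assumptions of §2, the infimum over $d$-kernel algorithms satisfies

$$\inf R_n(\hat m,\mathcal P)\asymp n^{-6d/(6d+1)}.$$

The lower bound also holds on $\mathcal T_q$ and $\mathcal H_q$, for every $q$. In particular, attaining $\varepsilon_n$ requires $d\ge q/6$ in $\mathcal T_q$ and $d\ge(2q-1)/24$ in $\mathcal H_q$.

For $d=1$, combine Theorems 1 and 4 with (11), taken in case (ii) with $s=\min(q,6)$.

**Theorem 5**

Let $\mathcal C$ be $\mathcal T_q$ or $\mathcal H_q$. Under the assumptions of §2, the infimum over one-kernel algorithms satisfies

$$\inf R_n(\hat m,\mathcal C)\asymp\varepsilon_n+n^{-6/7}.$$

One kernel thus attains the best possible rate precisely when $q\le6$ in the periodic case and $q\le12$ in the Hermite case.

## 8. Final remarks

All rates above are worst-case rates, and the difficult systems depend on $n$. They do not conflict with pointwise rates for a fixed system at a point where $f>0$.

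Theorems 2 and 3 concern a non-random number of terms. In the family of Theorem 4, $f$ and $g$ are uniformly smooth but $m$ is not, as Greblicki's norm conditions permit. For $d\ge2$, we have found the exact order on $\mathcal P$, but only lower bounds on the full Sobolev classes.

## Appendix

**Theorem A.1**

For both series, $\sup|\Pi_N|\lesssim\lambda$ and

$$\Pi_N(u,v)=p(u-v)\,[\sin\lambda(u-v)+o(1)].$$

In the trigonometric case, $p(x)=1/(2\pi\sin(x/2))$ and there is no remainder. In the Hermite case, $p(x)=1/(\pi x)$ and the remainder is uniform for $|u|,|v|\le N^{1/8}$. Moreover, $|h_k|\le1$ everywhere, $|h_k(u)|\lesssim k^{-1/4}$ for $|u|\le\sqrt k$, and

$$\Pi_N(u,v)=\sqrt{\frac{N+1}2}\;\frac{h_{N+1}(u)h_N(v)-h_N(u)h_{N+1}(v)}{u-v},$$

where the Hermite polynomials have positive leading coefficients.

These facts are classical (see Szegö 1959, especially Theorem 8.22.9). The Hermite asymptotic formula follows on inserting

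$$h_k(u)=\pi^{-1/2}(2/k)^{1/4}\big[\cos(u\sqrt{2k+1}-k\pi/2)+o(1)\big],\qquad |u|\le k^{1/8}.$$

The bound on $\sup|\Pi_N|$ follows from Mehler's formula, which gives $\sum_kx^kh_k^2(u)\le[\pi(1-x^2)]^{-1/2}$, on taking $x=1-1/N$.

**Lemma A.1**

Fix a $d$-kernel algorithm and a point $u$, and let $\mathcal K$ be the span of the functions $K_l(u,\cdot)$. Let $f$ be an even density, and let $\Delta$ be odd with $|\Delta|\le1$. For a Borel set $\Gamma$, write $\|K\|_*^2=n\int_{\Gamma^c}K^2f$. Suppose that, for some $D\ge1$,

(a) $n\int_\Gamma f\le D$;

(b) with probability at least $7/8$, $\|K\|_*^2\le D\sum_iK^2(U_i)$ for all $K\in\mathcal K$;

(c) $n|\int_{\Gamma^c}K\Delta f|\le\sqrt D\,\|K\|_*$ for all $K\in\mathcal K$.

Then (7) holds with $\theta\in(0,1]$ depending only on $D,d,\kappa$ and $I$.

*Proof.* Let $x$ be the orthogonal projection of $\tilde\Delta$ on $\{(K(U_i))_{i\le n}:K\in\mathcal K\}$. Adding $\theta x$ or $\theta\tilde\Delta$ to the outputs changes the statistics in (6) equally. Also,

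$$|x|=\sup\Big\{\sum_iK(U_i)\tilde\Delta_i:\ K\in\mathcal K,\ \sum_iK^2(U_i)\le1\Big\}.$$

By (a), with probability at least $7/8$, at most $8D$ observed inputs fall in $\Gamma$. Their terms then contribute at most $(1+\kappa)\sqrt{8D}$.

The other terms define a random linear functional on $(\mathcal K,\|\cdot\|_*)$, which almost surely vanishes on the null space of this seminorm. By (c), its mean has norm at most $\sqrt D$.

Let $\|K\|_*=1$. The sum $\sum_i(K1_{\Gamma^c})(U_i)\Delta(U_i)$ has variance at most one. For each $l\ge1$, the terms $(K1_{\Gamma^c})(U_i)\Delta(U_{i-l})$ are centred. They are also orthogonal: the earliest input in a product of two of them occurs only once, through $\Delta$, and $E\Delta(U_0)=0$. Their sum thus has second moment at most one.

Summing over an orthonormal basis, we see that the centred functional has mean square norm at most $d(1+\kappa)^2$. Markov's inequality and (b) now bound $|x|$ by a constant with probability at least $5/8$. The argument leading to (7) applies. ∎

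**Remark A.1**

If $\mathcal K$ is spanned by one function $K$ with $32\sup K^2\le n\int K^2f<\infty$, then (a) and (b) hold for $\Gamma=\emptyset$ and $D=2$, by Chebyshev's inequality.

The next lemma makes moment conditions on the kernels unnecessary. It uses the exchangeability of leverages, familiar from Forster and Warmuth (2002).

**Lemma A.2**

For every density $f$ and every space $\mathcal K$ of Borel functions of dimension at most $d$, there is a set $\Gamma$ satisfying (a) and (b) with $D=256d^2$.

*Proof.* For a finite sample $X=(X_1,\dots,X_k)$, define

$$\eta(v;X)=\sup_{K\in\mathcal K}\frac{K^2(v)}{K^2(v)+\sum_iK^2(X_i)},\qquad 0/0=0.$$

This is a diagonal entry of a projection in $\mathbb R^{k+1}$ of rank at most $d$. If $v,X_1,\dots,X_k$ are drawn independently from $f$, its mean is therefore at most $d/(k+1)$. Furthermore, $\eta(v;X)\le1/2$ implies

$$K^2(v)\le2\eta(v;X)\sum_iK^2(X_i)\quad\text{for all }K\in\mathcal K. \tag{A.1}$$

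Take $k=\lfloor n/(64d)\rfloor$, and draw $X$ independently of $U=(U_1,\dots,U_n)$. The sum $\sum_{i\le k}\eta(X_i;U)$ has mean at most $1/64$. With probability at least $31/32$ it is at most $1/2$, and then (A.1) gives

$$\sum_{i\le k}K^2(X_i)\le\sum_{i\le n}K^2(U_i)\quad\text{for all }K\in\mathcal K. \tag{A.2}$$

By Markov's inequality, we can fix a value of $X$ for which (A.2) has conditional probability at least $7/8$ and

$$\int\eta(v;X)f(v)\,dv\le\frac{2d}{k+1}\le\frac{128d^2}n.$$

Put $\Gamma=\{v:\eta(v;X)>1/2\}$. Then (a) holds. Integrating (A.1) against $f$ over $\Gamma^c$ and using (A.2) gives (b). ∎

The last lemma combines two known ideas. One is the bounded variation of roots of smooth functions (Colombini *et al.* 1983, Ghisi and Gobbino 2013), of which we prove the form needed. The other is the sublevel estimate (see Carbery *et al.* 1999): if $f$ is $C^j$ and $|f^{(j)}|\ge A>0$ on an interval, then the subset of that interval where $|f|\le y$ has measure at most $C_j(y/A)^{1/j}$.

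**Lemma A.3**

Let $f\ge0$ have period $\ell$, let $f^{(s-1)}$ be absolutely continuous, and suppose that $b^s\int_0^\ell|f^{(s)}|\lesssim\ell\delta$. Let $1\le j<s$, and define $\phi_j$ and $z_j$ as in §4. If $\alpha>1$ and $\beta>0$ are fixed and $\beta(1-1/\alpha)\le1/(s-j)$, then

$$\int_{[0,\ell]\cap\{f>0\}}\min(z_j^\alpha,\phi_j^\beta)\lesssim\ell.$$

*Proof.* Put $k=s-j$ and $\phi=b^jf^{(j)}/\delta$. We first show that the total variation over a period satisfies

$$\operatorname{Var}(|\phi|^{1/k})\le2k\,\ell^{1-1/k}\|\phi^{(k)}\|_1^{1/k}\lesssim\ell/b. \tag{A.3}$$

By Fejér approximation and lower semicontinuity of the variation, it suffices to treat a non-constant trigonometric polynomial. List the zeros $x_i$ of $\phi'$ on the whole line in increasing order, and put $A_i=[x_i,x_{i+k}]$. By Rolle's theorem, each of $\phi',\dots,\phi^{(k-1)}$ has a zero in $A_i$. Hence

$$|\phi(x_{i+1})-\phi(x_i)|\le|A_i|^{k-1}\int_{A_i}|\phi^{(k)}|.$$

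On $[x_i,x_{i+1}]$ the function $\phi$ is monotone, so the variation of $|\phi|^{1/k}$ there is at most twice the $k$th root of this bound. The intervals $A_i$ cover the line $k$ times. Summing over a period and applying Hölder's inequality gives (A.3).

For $\mu=1,2,4,\dots$, let $\nu_\mu$ count the components of $\{|\phi|>\mu/2\}$ on the circle in which $|\phi|$ reaches $\mu$. The function $\phi$ has mean zero, and so it vanishes somewhere. Each such component therefore contains an open arc on which $|\phi|$ passes from $\mu/2$ to $\mu$ while staying strictly between these values. All these arcs are disjoint, and (A.3) gives

$$\sum_\mu\nu_\mu\,\mu^{1/k}\lesssim\ell/b.$$

On each such component, $|f^{(j)}|\ge\mu\delta b^{-j}/2$. Where $\phi_j<2\mu$, the inequality $z_j>y$ implies $f<2\mu\delta y^{-j}$. By the sublevel estimate,

$$\big|\{\mu\le\phi_j<2\mu,\ z_j>y\}\big|\lesssim\nu_\mu b/y.$$

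The set $\{\phi_j<1\}$ contributes at most $\ell$ to the integral. The rest contributes at most a constant times

$$\sum_\mu\nu_\mu b\int_0^{(2\mu)^\beta}x^{-1/\alpha}\,dx\lesssim b\sum_\mu\nu_\mu\,\mu^{\beta(1-1/\alpha)}\lesssim\ell.\qquad∎$$
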